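# Recovery of Digital Data Bases from the Optimal Number of Entries

Claude

*Autonomous unpublished manuscript*

**Abstract** Coifman and Gavish showed that a data tensor of order $d$ whose tensor Haar-like coefficients lie in the unit ball of $\ell_p$, $0<p<2$, is approximated in $L_p$ to order $\varepsilon^{1/p-1/2}$ by $1/\varepsilon$ terms of its expansion. These terms are located by computing about $\varepsilon^{-1}\log^{d-1}(1/\varepsilon)$ coefficients from the complete tensor. We show that an approximant of the same form and accuracy, with a constant independent of $d$ and of the trees, can be obtained from
$$O\left(\frac d\varepsilon\,\log\Big(2+\frac{\log(1/\varepsilon)}{d}\Big)\right)$$
uniformly random entries. The recovery is stable under perturbations in $L_p$. On binary trees this number is optimal, jointly in $d\ge2$ and $\varepsilon$, among all stable methods, even adaptive ones. For $1\le p<2$ we also give an algorithm that runs in time polynomial in $d$ and $1/\varepsilon$ and reads $d\varepsilon^{-1}\operatorname{polylog}(1/\varepsilon)$ entries.

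**Key words:** Data tensors, Tensor Haar basis, $\ell_p$ entropy, Random sampling, Tensor completion, Curse of dimensionality

## 1 Introduction

> Far better an approximate answer to the right question, which is often vague, than an exact answer to the wrong question, which can always be made precise. - J. W. Tukey [20]

A short expansion of a data set is most useful when it can be found without reading all of the data. For a data tensor, whose size grows exponentially with its order $d$, there is often no other way to find it.

Strömberg [19] approximated functions with bounded mixed derivatives by keeping the tensor Haar functions whose supports have large volume. In [5], Coifman and Gavish carried this idea to products of partition trees, using the Haar-like bases of [8]. In place of derivatives they bound the *$\ell_p$ entropy* $e_p(f)=\sum_\psi|\langle f,\psi\rangle|^p$. Their main theorem [5, Theorem 1] says that if $e_p(f)\le1$, then at most $1/\varepsilon$ terms, all with support volume above $\varepsilon$, approximate $f$ in $L_p$ to within $C\varepsilon^{1/p-1/2}$. Their constant $C$ is exponential in $d$, but this is easily repaired (Lemma 2 below). The serious dependence on $d$ is in locating the terms. About $\varepsilon^{-1}\log^{d-1}(1/\varepsilon)$ coefficients are examined, and computing them involves every entry of $f$.

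Later work on sampling in this setting assumes a mixed Hölder condition. Gavish and Coifman [7] studied the sampling of mixed Hölder matrices, and Ankenman and Leeb [2] their denoising. Marshall [16] recovered mixed Hölder functions on $[0,1]^d$ from about $\varepsilon^{-1}\log^d(1/\varepsilon)$ random samples. Compressed sensing gives sample sizes polynomial in $d$ for functions with summable coefficients; see Rauhut and Ward [17] and Krieg [13]. Those results use uniform bounds on the basis functions, or weights that compensate for their size, and they control the discarded terms in the uniform norm. A bound on $e_p(f)$ does not make the discarded terms small even in $L_2$. We know of no published bound for this class, on general trees, that is polynomial in $d$.

Here we determine how many entries are needed under the original hypothesis of [5].

### 1.1 Outline

In §2 we fix notation and prove two lemmas. In §3.2 we prove the main result, Theorem 1: the conclusions of [5, Theorem 1] hold, with dimension-free constants, for an approximant built from $O(D/\varepsilon)$ random entries, where $D\asymp d\log(2+d^{-1}\log(1/\varepsilon))$. In §3.3 we prove the matching lower bound, and in §3.4 we pass to the unit cube. The construction in §3.2 uses exhaustive search. In §4 we replace it, for $1\le p<2$, by a polynomial time algorithm, at the price of a power of $\log(1/\varepsilon)$ in the number of entries.

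### 1.2 An example

Take $p=1$, deep binary trees, and a target mean error $\delta=\sqrt\varepsilon$. For a matrix, the procedure of [5] computes about $\delta^{-2}\log(1/\delta)$ coefficients. We need $O(\delta^{-2}\log\log(1/\delta))$ single entries. For a tensor of order $d\ge\log(1/\delta)$, it computes at least $2^d$ coefficients, and we need $O(d\delta^{-2})$ entries.

Two features of the result are forced. First, the error cannot be measured in $L_2$, since one Haar function with tiny support has norm one and escapes the sample. Second, the positions must be random. Given any $m$ positions, we can add $m$ Haar functions with tiny supports and tiny coefficients to the constant $1/2$, so that the sum $f$ vanishes at all of them and $e_1(f)\le1$. These positions do not distinguish $f$ from $-f$.

## 2 Tensor Haar-like bases

### 2.1 Definitions

Let $X=X[1]\times\dots\times X[d]$ be a product of finite sets. Integrals and $L_p$ norms refer to the normalized counting measure $|\cdot|$. Logarithms are natural.

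**Definition 1.**

1. A *partition tree* on $X[\alpha]$ is a nested sequence of partitions, beginning with $\{X[\alpha]\}$ and ending with singletons. Its sets are called *folders*. As in [5], we assume that the trees are balanced: for some $\beta\ge2$, each subfolder of a folder $F$ has measure at least $|F|/\beta$.
2. A *Haar-like basis* $\Psi[\alpha]$ consists of the constant $1$ and, for each folder $F$ with $j+1$ subfolders, $j$ orthonormal functions of mean zero that vanish off $F$ and are constant on its subfolders. For these functions we write $R(\psi)=F$, and we put $R(1)=X[\alpha]$.
3. The *tensor Haar-like basis* $\Psi$ is the orthonormal basis of all products $\psi=\psi_1\otimes\dots\otimes\psi_d$ with $\psi_\alpha\in\Psi[\alpha]$. The rectangle of $\psi$ is $R(\psi)=\prod_\alpha R(\psi_\alpha)$.

Write $\hat g(\psi)=\langle g,\psi\rangle$ and $e_p(g)=\sum_\psi|\hat g(\psi)|^p$, and let $\|g\|_0$ be the number of nonzero coefficients of $g$. Throughout, $0<p<2$, $0<\varepsilon\le1/2$, and
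$$L=\log\frac1\varepsilon,\qquad D=d\log\Big(e\beta\Big(1+\frac Ld\Big)\Big),\qquad \Lambda=\{\psi\in\Psi:|R(\psi)|>\varepsilon\}.$$
Let $\Sigma$ be the set of linear combinations of at most $1/\varepsilon$ elements of $\Lambda$, and let $P$ be the orthogonal projection onto $\operatorname{span}\Lambda$. We write $[u]_a=\max(-a,\min(u,a))$. The inequality $|u+v|^p\le2|u|^p+2|v|^p$ is used without comment.

### 2.2 Overlap and truncation

**Lemma 1.** *Each $x\in X$ lies in $R(\psi)$ for at most $e^D$ functions $\psi\in\Lambda$. Consequently $\#\Lambda\le e^D/\varepsilon$.*

*Proof.* Fix $\gamma>0$ and consider one factor. Suppose that a folder $F\ni x_\alpha$ has $j+1\ge2$ subfolders, and let $F'$ be the one containing $x_\alpha$. Then $j\le\beta-1$ and $|F'|\le(1-j/\beta)|F|\le e^{-j/\beta}|F|$. Since $(1-e^{-a})^{-1}\le1+1/a$ for $a>0$,
$$j|F|^\gamma\le(\beta-1+\beta/\gamma)\big(|F|^\gamma-|F'|^\gamma\big).$$
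Sum along the chain of folders containing $x_\alpha$, add $1$ for the constant function, and multiply over $\alpha$. This gives
$$\sum_{\psi\in\Psi:\ x\in R(\psi)}|R(\psi)|^\gamma\le\big(\beta(1+1/\gamma)\big)^d .$$
For $\gamma=d/L$, each term with $\psi\in\Lambda$ exceeds $e^{-d}$, which proves the first claim. Integrating that claim over $x$ proves the second. □

Let $Ag$ be the sum of the terms $\hat g(\psi)\psi$ with $\psi\in\Lambda$ and $|\hat g(\psi)|^p>\varepsilon e_p(g)$. When $e_p(g)=1$ this is the approximant of [5]. The next proof is theirs, except that Hölder's inequality replaces a bound on $\|\psi\|_\infty$.

**Lemma 2.** *We have $Ag\in\Sigma$, and*
$$\|g-Pg\|_p^p\le\varepsilon^{1-p/2}e_p(g),\qquad\|g-Ag\|_p^p\le4\varepsilon^{1-p/2}e_p(g).$$

*Proof.* Clearly $Ag$ has at most $1/\varepsilon$ terms. Hölder's inequality gives $\int|\psi|^p\le|R(\psi)|^{1-p/2}$, and the first bound follows for $p\le1$ by subadditivity. In particular, the map $c\mapsto\sum_{\psi\notin\Lambda}c_\psi\psi$ has norm at most $\varepsilon^{1/2}$ from $\ell_1$ to $L_1$. It has norm at most $1$ from $\ell_2$ to $L_2$, so the Riesz–Thorin theorem gives the first bound for $1<p<2$. The second follows from the first and from
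$$\|Pg-Ag\|_p^2\le\|Pg-Ag\|_2^2\le(\varepsilon e_p(g))^{2/p-1}e_p(g).\qquad\square$$

## 3 Bounded $\ell_p$-entropy implies recovery from few entries

### 3.1 Problem statement: Finding a short expansion without computing coefficients

The basis is known, and $f:X\to\mathbb R$ is accessible only through individual entries. We seek an element of $\Sigma$ that is as accurate as $Af$. To allow for corrupted data, we compare the error with
$$K_p(f)=\inf_g\big\{\|f-g\|_p^p+\varepsilon^{1-p/2}e_p(g)\big\}\ \le\ \varepsilon^{1-p/2}e_p(f).$$

A union bound over $\Lambda$ costs a factor $\log\#\Lambda$, which is of order $D+L$. To remove $L$, we fit $f$ separately at every tolerance, and we count only the basis functions that meet the relevant sample points.

**Algorithm 1.** Let $m=\lceil D/\varepsilon\rceil$. Read $f$ at $5m$ independent uniform points, divided into five samples of size $m$. Below, $t$ ranges over $\{2^j:j\in\mathbb Z\}$.

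1. For each $t$ and each of the five samples $x_1,\dots,x_m$, choose $g\in\operatorname{span}\Lambda$ minimizing
$$Q_t(g)=\#\{j:|f(x_j)-g(x_j)|>t\}+D\|g\|_0 .$$
Break ties by a fixed rule that uses only this sample and its values.
2. Let $g_t$ be the pointwise median of the five minimizers.
3. Put $f^*=\sum_t\,[g_t-g_{2t}]_{3t}$.
4. Let $\tilde f$ be an element of $\Sigma$ nearest to $f^*$ in $L_p$.

The minima exist because $Q_t$ takes finitely many values and $\Sigma$ is a finite union of subspaces. The series converges because $g_t=0$ once $t$ exceeds all sampled values of $|f|$.

### 3.2 A recovery theorem

**Theorem 1.** *For $0<p<2$ there is a constant $C_p$, depending only on $p$, with the following property. For every $f:X\to\mathbb R$, Algorithm 1 reads $5\lceil D/\varepsilon\rceil$ entries, and:*

1. *The function $\tilde f$ has at most $1/\varepsilon$ terms, each with $|R(\psi)|>\varepsilon$.*
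2. *Approximation in $L_p$:*
$$\mathbb E\|f-\tilde f\|_p^p\le C_pK_p(f)\le C_p\,\varepsilon^{1-p/2}e_p(f).$$
3. *Pointwise approximation: for $\lambda>0$, the set where $|f-\tilde f|\ge\lambda\varepsilon^{1/p-1/2}$ has expected measure at most $C_p\lambda^{-p}e_p(f)$.*
4. *Parts 2 and 3 also hold for $f^*$, whose construction involves neither $p$ nor $e_p(f)$.*

*Proof.* We use two key inequalities.

First key inequality: for every $t$ and every fixed $h\in\operatorname{span}\Lambda$,
$$\mathbb E\,\big|\{|f-g_t|>t\}\big|\le1480\,\Big(\big|\{|f-h|>t\}\big|+\varepsilon\|h\|_0\Big).\tag{1}$$

Second key inequality: at every point of $X$,
$$|f-f^*|^p\le8^p\sum_tt^p\,\mathbf 1_{\{|f-g_t|>t\}}.\tag{2}$$

We begin by deriving the theorem from them. Fix any $g$ and put $v=f-Pg$. By Lemma 2,
$$\|v\|_p^p\le2\|f-g\|_p^p+2\varepsilon^{1-p/2}e_p(g).$$
Let $h_t$ consist of the terms of $Pg$ with $|\hat g(\psi)|>t\sqrt\varepsilon$. Chebyshev's inequality, applied to $Pg-h_t$, gives
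$$\big|\{|f-h_t|>t\}\big|+\varepsilon\|h_t\|_0\le\big|\{|v|>t/2\}\big|+4\sum_\psi\min\big(\hat g(\psi)^2t^{-2},\varepsilon\big).$$
Since $0<p<2$, summing geometric series yields
$$\sum_tt^p\big|\{|v|>t/2\}\big|\le C_p\|v\|_p^p,\qquad\sum_tt^p\min(c^2t^{-2},\varepsilon)\le C_p\varepsilon^{1-p/2}|c|^p .$$
Combining these bounds with (1) and (2), and taking the infimum over $g$, we obtain $\mathbb E\|f-f^*\|_p^p\le C_pK_p(f)$.

Since $Ag\in\Sigma$, we have $\|f^*-\tilde f\|_p\le\|f^*-Ag\|_p$. Therefore
$$\|f-\tilde f\|_p^p\le6\|f-f^*\|_p^p+4\|f-Ag\|_p^p,$$
and Lemma 2 gives part 2. Markov's inequality gives part 3, both for $\tilde f$ and for $f^*$. Part 1 holds by construction.

*Proof of (2).* Fix $x$, and call a dyadic tolerance $s$ good if $|f(x)-g_s(x)|\le s$. All large $s$ are good. Suppose that all $s\ge t$ are good. Then $|g_s(x)-g_{2s}(x)|\le3s$ for these $s$, so the corresponding terms of $f^*(x)$ add up to $g_t(x)$. The other terms contribute at most $3t$. Thus $|f(x)-f^*(x)|\le4t$. Take $t$ to be twice the largest bad tolerance, or let $t\to0$ if there is none.

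*Proof of (1).* Let $r=|\{|f-h|>t\}|+\varepsilon\|h\|_0$. Let $g^\circ$ be the minimizer for one sample $x_1,\dots,x_m$, and put
$$\pi(x)=\mathbb P\big(|f(x)-g^\circ(x)|>t\big).$$
As $D\le m\varepsilon$,
$$\mathbb E\,Q_t(g^\circ)\le\mathbb E\,Q_t(h)\le mr.\tag{3}$$
We claim that for every fixed $Y\subset X$ and $0<s\le1$,
$$\int_Y\pi\le6r\log\frac es+\frac3m+18s|Y|.\tag{4}$$

Draw a second independent sample $x'_1,\dots,x'_m$. Let $U$ be the number of the $2m$ points that fall in $Y$, counted with multiplicity. The *pattern* of $g\in\operatorname{span}\Lambda$ is the set of those among these $U$ points at which $|f-g|>t$. Let $N(g)$ and $N'(g)$ count the points of the pattern in the first and second sample.

We count the patterns of functions with $\|g\|_0\le k$, using
$$\sum_{j\le k}\binom nj\le u^{-k}(1+u)^n\le u^{-k}e^{un}\qquad(0<u\le1).$$
By Lemma 1, at most $Ue^D$ elements of $\Lambda$ are nonzero somewhere on the $U$ points. Taking $u=se^{-D}$, we see that there are at most $(e^D/s)^ke^{sU}$ ways to choose at most $k$ of them.

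For each choice, the pattern is determined by $2U$ strict affine inequalities in at most $k$ variables. Any $k+1$ of these affine functions have a nontrivial linear combination that is constant, and this excludes one of their $2^{k+1}$ truth assignments. By the Sauer–Shelah lemma, the choice produces at most $\sum_{j\le k}\binom{2U}j\le s^{-k}e^{2sU}$ patterns. So the total number of patterns is at most
$$\exp\big(kD+2k\log(1/s)+3sU\big).\tag{5}$$

Now fix the $2m$ points and exchange $x_j$ with $x'_j$, independently for each $j$, with probability $1/2$. This preserves $U$ and the joint law of the samples. For a fixed pattern, the mean of $\exp((N'-2N)/3)$ over the exchanges is a product over the pairs. Each factor equals $1$, $e^{-1/3}$ or $(e^{1/3}+e^{-2/3})/2$, and so is at most $1$. Put
$$Z=\max_{g\in\operatorname{span}\Lambda}\Big\{\frac{N'(g)-2N(g)}3-\|g\|_0\Big(D+1+2\log\frac1s\Big)\Big\}-1-3sU .$$
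By (5), $\mathbb Ee^Z\le\sum_{k\ge0}e^{-k-1}<1$, and hence $\mathbb EZ\le0$. Evaluate the expression in braces at $g^\circ$. Since $D\ge1$ and $\mathbb EU=2m|Y|$, we get
$$m\int_Y\pi=\mathbb EN'(g^\circ)\le6\log\frac es\cdot\mathbb EQ_t(g^\circ)+3+18sm|Y| .$$
Together with (3), this proves (4).

For $0<u<1$, apply (4) with $Y=\{\pi>u\}$ and $s=u/36$. The left side is at least $u|Y|$, so
$$2u\,|\{\pi>u\}|\le24r\log(36e/u)+12/m .$$
Integrating over $u$ gives
$$\int\pi^2\le135r+12/m.\tag{6}$$
If $mr\ge1$, it follows that $\int\pi^3\le147r$.

If $mr<1$, then $h=0$ because $m\varepsilon\ge1$, and so $r=|\{|f|>t\}|$. With probability at least $1-mr$ the sample misses $\{|f|>t\}$, and then $g^\circ=0$. Hence $\pi\le mr$ on $\{|f|\le t\}$, and (6) gives
$$\int\pi^3\le r+mr\int\pi^2\le148r .$$

Finally, the median errs by more than $t$ at $x$ only if three of the five independent minimizers do. This has probability at most $10\pi(x)^3$, and (1) follows. □

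**Remarks:**

1. The second sample is the device of Vapnik and Chervonenkis [21]. Testing an error bound on the level sets of $\pi$ is an idea of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1], extended to medians of interpolating regressors in [12]. We use it for a penalized fit that need not interpolate, and combine it with Lemma 1. Step 3 is in the spirit of Lepski's method [15].
2. Balance can be dropped at a logarithmic cost. Suppose only that each folder has at most $b$ subfolders. On $U\ge1$ points, the folders of one tree have fewer than $2U$ nonempty traces, and fewer than $U$ folders divide their trace among several subfolders. A function attached to any other folder restricts to a multiple of the indicator of a trace. So the elements of $\Psi$ have at most $((b+1)U)^d$ nonzero restrictions, up to scalars. The proof then applies with $D=d\log(2(b+1)m)$ whenever $m\ge D/\varepsilon$. Thus $O(d\varepsilon^{-1}\log(bd/\varepsilon))$ entries suffice.

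### 3.3 A lower bound

In this subsection each $X[\alpha]$ carries a complete binary tree with at least $1/\varepsilon$ leaves, all at the same depth. Thus $\beta=2$ and $\Psi$ is the classical tensor Haar basis.

A randomized method is *$B$-accurate* on a class if, for each $f$ in the class, it returns with probability at least $2/3$ a function $\tilde f$ with $\|f-\tilde f\|_p\le B\varepsilon^{1/p-1/2}$. Its output need not lie in $\Sigma$. It is *adaptive* if the positions it reads may depend on earlier answers. By Theorem 1 and Markov's inequality, Algorithm 1 is $B$-accurate on all the classes below, for some $B$ depending only on $p$.

**Theorem 2.** *For $0<p<2$ and $B\ge1$ there are $c,\varepsilon_0>0$, depending only on $p$ and $B$, such that the following holds for all $d\ge2$ and $\varepsilon\le\varepsilon_0$. Suppose that a randomized method reads at most $m$ entries.*

1. *If it is nonadaptive and $B$-accurate on $\{e_p\le1\}$, then $m\ge cD/\varepsilon$.*
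2. *If it is $B$-accurate on $\{K_p\le2\varepsilon^{1-p/2}\}$, then $m\ge cD/\varepsilon$, even if it is adaptive.*
3. *If it is $B$-accurate on $\{e_p\le1\}$, then $m\ge cd/\varepsilon$, even if it is adaptive.*

*Proof.* We use Fano's method. Put $M=200$, and choose $\kappa\ge M^2$ with $(2M)^{2-p}B^p\kappa^{p/2-1}\le1/100$. Let $n=2^\ell$ satisfy $\kappa\varepsilon\le1/n<2\kappa\varepsilon$. If $\varepsilon_0$ is small, then $n\ge8$ and $\ell\ge L$.

For parts 1 and 2, let $\mathscr D=\{\psi:|R(\psi)|=1/n\}$. Every point lies in $R(\psi)$ for the same number $S$ of functions $\psi\in\mathscr D$, so $\#\mathscr D=nS$. Counting the shapes of rectangles gives
$$S\ge\binom{\ell+d-1}{d-1}\ge\Big(1+\frac\ell{d-1}\Big)^{d-1}.$$
Each factor has two basis functions with full support, so also $S\ge2^{d-1}$. Hence $D\le7\log S$.

Divide $\mathscr D$ into $n$ groups of size $S$. Choose one function $\xi_i$ uniformly from each group, independently, and put
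$$F=n^{-1/2}\sum_{i=1}^n\xi_i,\qquad a=n^{1/2-1/p}.$$
Then $F$ is integer valued, $\|F\|_2=1$ and $e_p(aF)=1$. For fixed $x$, the number $|F(x)|$ is bounded by a sum of independent indicators with total mean $1$. The factorial moments of this sum are at most $1$, so
$$\mathbb E|F(x)|\le1,\qquad\mathbb EF(x)^4\le15.\tag{7}$$

Run the method on $f=aF'$. In part 1 take $F'=F$. In part 2 take $F'=[F]_{M'}$ with $M'=\lceil\sqrt{2\kappa}\,\rceil\ge M$. The latter input is admissible because
$$\|aF-aF'\|_p^p\le a^p(M')^{p-2}\|F\|_2^2\le\varepsilon^{1-p/2}.$$
Let $G=[\tilde f/a]_M$. Considering separately the cases $|F|\le M$ and $|F|>M$, we find
$$|F-G|^2\le(2M)^{2-p}\,|F'-\tilde f/a|^p+4F^4/M^2 .$$
By (7), with probability at least $1/2$ the method succeeds and $\int F^4\le90$. On this event $\|F-G\|_2^2\le1/50$.

Guess $\xi_i$ to be an element of its group at which $\hat G$ is largest. Each wrong guess contributes at least $1/(2n)$ to $\|F-G\|_2^2$. So with probability at least $1/2$ there are at most $n/25$ wrong guesses. The number of sequences $\xi=(\xi_i)$ that differ from a given one in at most $n/25$ places is at most $2^{n/4}S^{n/25}\le S^{n/2}$.

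Let $\omega$ be the internal randomness of the method, $y$ its sequence of answers, and $\mathsf H$ Shannon entropy. We have shown that $\mathsf H(\xi\mid y,\omega)\le\log2+\frac34n\log S$. Since $\mathsf H(\xi\mid\omega)=n\log S$,
$$\mathsf H(y\mid\omega)\ge\tfrac14n\log S-\log2\ge\tfrac18n\log S.\tag{8}$$

In part 1 the positions are determined by $\omega$. An integer valued variable with mean absolute value at most $1$ has entropy at most $\log6$, by comparison with the distribution $2^{-|j|}/3$ on $\mathbb Z$. So (7) bounds the left side of (8) by $m\log6$. In part 2 each answer has at most $2M'+1$ possible values, and the left side is at most $m\log(2M'+1)$. Both parts follow.

For part 3, keep in $\mathscr D$ only the functions with $R(\psi)=I\times X[2]\times\dots\times X[d]$, where $|I|=1/n$, and group them according to $I$. Now $S=2^{d-1}$ and $F$ takes only the values $\pm1$. With $F'=F$, the inequality (8) gives $m\ge n(d-1)/8$. □

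For fixed $d\ge2$ the optimal number of entries is therefore of order $\varepsilon^{-1}\log\log(1/\varepsilon)$. Iterated logarithms also occur in the estimates of Dirksen and Ullrich [6] for Gelfand numbers at small mixed smoothness, where arbitrary linear measurements are allowed.

### 3.4 The Euclidean analog

Theorems 1 and 2 hold on $[0,1]^d$, with the classical tensor Haar basis and $\beta=2$, for Borel functions $f\in L_p$. In the definition of $K_p$ we let $g$ range over $L_2$. The set $\Lambda$ is still finite, and all functions in its span are constant on the cells of one finite grid. The minimizations in Algorithm 1 are thus finite dimensional, and the minimizers can be selected measurably. The proof of (2) needs only that $f(x)$ and the sampled values are finite, and the other arguments are unchanged. This strengthens [5, Theorem 4] in the same way.

## 4 Database analysis in polynomial time

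We count arithmetic operations, comparisons and real powers at unit cost. The same goes for drawing a uniform point of one factor $X[\alpha]$ and evaluating one element of $\Psi[\alpha]$. The lists $\{\psi\in\Psi[\alpha]:|R(\psi)|>\varepsilon\}$ are given. Vectors in $\mathbb R^\Lambda$ are stored by their nonzero entries, and in this section $\hat w$ denotes the vector $(\hat w(\psi))_{\psi\in\Lambda}$.

**Theorem 3.** *Let $1\le p<2$ and $d\ge2$. There is a nonadaptive randomized algorithm with the following properties for every $f$ with $e_p(f)\le1$.*

1. *It reads at most $C_p\,d\,\varepsilon^{-1}(1+L)^{C_p}\log\beta$ entries.*
2. *It performs at most $C_p(\beta d/\varepsilon)^{C}$ operations, where $C$ is absolute.*
3. *With probability at least $2/3$ it returns $\tilde f\in\Sigma$ with $\|f-\tilde f\|_p\le C_p\varepsilon^{1/p-1/2}$.*

The plan follows Gopalan, Kalai and Klivans [11], who minimized the $L_1$ error on the Boolean cube by gradient steps. They found the large Walsh coefficients of each gradient by the prefix search of Goldreich–Levin [10] and Kushilevitz–Mansour [14]. See [4] for fast transforms in other bounded product bases. We need a prefix test that uses no bound on $\|\psi\|_\infty$. To keep the total number of entries small, we also choose the precision of each step at random, as in multilevel Monte Carlo methods [9, 3].

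### 4.1 Locating large coefficients

**Lemma 3.** *Let $|w|\le1$, let $\theta=2^{-k}$ with $k\ge1$, and let $0<\delta\le1/2$. From*
$$Cd\,k^3\theta^{-2}\log\frac{\beta}{\varepsilon\theta\delta}$$
*values of $w$, at random positions that do not depend on $w$, one can compute $y\in\mathbb R^\Lambda$ with at most $Ck^2\theta^{-2}$ nonzero entries such that, with probability at least $1-\delta$,*
$$|y(\psi)-\hat w(\psi)|\le\min\big(\theta,|\hat w(\psi)|\big)\quad\text{for all }\psi\in\Lambda.\tag{9}$$
*The number of operations is polynomial in $d,\beta,1/\varepsilon,1/\theta$ and $\log(1/\delta)$.*

*Proof.* We use the standard median-of-means bound. For $a\le1$ and $\eta\le1/2$, the mean of a variable with second moment at most $1$ can be estimated to within $a$, with failure probability at most $\eta$, from $Ca^{-2}\log(1/\eta)$ independent copies.

Write a point of $X$ as $(x,z)$, where $x$ is an initial segment of the coordinates. For a tensor basis function $\varphi$ of $x$, which we call a *prefix*, put
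$$w_\varphi(z)=\int w(x,z)\varphi(x)\,dx .$$
Then $|w_\varphi|\le1$ and $\sum_\varphi\|w_\varphi\|_2^2\le1$. Moreover $\|w_\varphi\|_2\ge|\hat w(\psi)|$ whenever $\psi$ begins with $\varphi$.

*A test for a prefix.* Let $\nu=k+1$. For each $a\in\{2^{-1},\dots,2^{-\nu}\}$ put $\rho_a=\theta^2/(8\nu a^2)\le1$, and draw
$$n_a=\lceil3/\rho_a\rceil\le32\nu a^2\theta^{-2}$$
uniform points $z$. At each of them, estimate $w_\varphi(z)$ to within $a/4$ by sampling $x$. Accept $\varphi$ if, for some $a$, one of these estimates exceeds $3a/4$ in absolute value.

Since $\int w(x,z)^2\varphi(x)^2dx\le1$, using $C\nu a^{-2}$ values for each $z$ makes all the estimates accurate with probability at least $0.9$. The test thus reads $C\nu^3\theta^{-2}$ values, at positions that do not depend on $\varphi$.

Suppose that $\|w_\varphi\|_2\ge\theta$. From
$$w_\varphi^2\le\theta^2/4+\sum_a4a^2\mathbf 1_{\{|w_\varphi|>a\}}$$
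we see that $|\{|w_\varphi|>a\}|\ge\rho_a$ for some $a$. So the test accepts with probability at least $0.9-e^{-3}>0.8$.

Suppose instead that $\|w_\varphi\|_2^2\le\theta^2/(1280\nu^2)$. If the estimates are accurate, acceptance requires a point with $|w_\varphi(z)|>a/2$. So the test accepts with probability at most
$$0.1+\sum_a4n_aa^{-2}\|w_\varphi\|_2^2\le0.2 .$$

*The search.* Divide the coordinates into at most $2d/b$ consecutive blocks of length at most $b=\lceil\log d/\log(e\beta)\rceil$. By Lemma 1, a block has at most $\varepsilon^{-2}(e\beta)^b\le e\beta d\varepsilon^{-2}$ basis functions with rectangles of volume above $\varepsilon$. They can be listed one coordinate at a time.

Start with the empty prefix. At each block, extend the retained prefixes in all ways that keep the volume above $\varepsilon$. Retain the extensions accepted by a majority of $C\log(d\beta/(\varepsilon\theta\delta))$ independent tests. Use fresh positions for each block, shared by all its candidates. Return $0$ if more than $1280\nu^2\theta^{-2}$ prefixes are retained.

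By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ every majority decides correctly in the two cases above. Then the limit on the list is never exceeded, and the last list contains every $\psi\in\Lambda$ with $|\hat w(\psi)|\ge\theta$. Since $b^{-1}\log d\le\log(e\beta)$, the number of values read is as claimed.

Finally, use fresh points to estimate all coefficients in the last list to within $\theta/4$, with total failure probability at most $\delta/2$. Keep the estimates that exceed $\theta/2$ in absolute value, and set all other entries of $y$ to zero. A kept entry has error at most $\theta/4<|\hat w(\psi)|$. Every other entry has error $|\hat w(\psi)|<\theta$. This proves (9). □

### 4.2 An inexpensive random gradient

If $p>1$, let $q=q_0=p/(p-1)$. If $p=1$, put $q_0=3$ and $q=3+L$, and replace $p$ by $q/(q-1)$. This replacement preserves $e_p(f)\le1$, strengthens the error norm, and increases $\varepsilon^{1/p-1/2}$ by a factor of at most $e$.

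From now on, therefore, $p$ and $q$ are conjugate and $2<q_0\le q\le q_0+L$. Constants depend only on $q_0$. Write
$$\sigma=\varepsilon^{1/p-1/2}=\varepsilon^{1/2-1/q}.$$
Let $J$, and then $k_0$, be the least positive integers such that, with $T=4^{k_0}$,
$$4^{-J}+4\cdot2^{-J(q-2)}\le\varepsilon,\qquad144\,qJ^2k_0\,T^{2/q}\le T\sigma^2.\tag{10}$$
The second condition says that $(\varepsilon T)^{1-2/q}\ge144qJ^2k_0$. Hence $J\le C(1+L)$ and $T\le C\varepsilon^{-1}(1+L)^C$. Put $\delta=1/(40JT)$.

Given a function $w$, consider the $2J$ layers $w_a=w\mathbf 1_{\{a/2<|w|\le a\}}$, where $a=2^j$ and $-J<j\le J$. Let $y_0=0$. For $k\ge1$, let $y_k$ be the sum over the layers of $a$ times the output of Lemma 3 for $w_a/a$ with $\theta=2^{-k}$. Define
$$G(w)=4^k(y_k-y_{k-1})\quad\text{with probability }4^{-k},\qquad k=1,\dots,k_0,$$
and $G(w)=0$ with the remaining probability. The level $k$ is drawn first, and only $y_k$ and $y_{k-1}$ are computed.

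For the analysis we use an *idealized* procedure, in which any output of Lemma 3 that violates (9) is replaced by the exact coefficient vector.

**Lemma 4.** *If $\|w\|_q^q\le4$, then the idealized vector $G=G(w)$ satisfies*
$$\|\mathbb EG-\hat w\|_{\ell_q}\le\sigma\|w\|_q+\sigma^p,\qquad q\,\mathbb E\|G\|_{\ell_q}^2\le T\sigma^2\|w\|_q^2 .$$

*Proof.* Let $u=\sum_aw_a$. The first condition in (10) gives
$$\|\hat w-\hat u\|_{\ell_q}\le\|w-u\|_2\le\varepsilon^{1/2}\le\sigma^p .$$
By (9) and Bessel's inequality, the $q$-th power of the $\ell_q$ error for the layer $w_a$ is at most
$$(a\theta)^{q-2}\|w_a\|_2^2\le(2\theta)^{q-2}\|w\|_q^q .$$
Summing over the layers, we get
$$\|y_k-\hat u\|_{\ell_q}\le4J\,2^{-k(1-2/q)}\|w\|_q .$$
This also holds for $k=0$, since $\|\hat u\|_{\ell_q}\le\|w\|_2\le\|w\|_q$. As $\mathbb EG=\mathbb Ey_{k_0}$, the first claim follows from (10).

Also $\|y_k-y_{k-1}\|_{\ell_q}\le12J\,2^{-k(1-2/q)}\|w\|_q$, so that
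$$\mathbb E\|G\|_{\ell_q}^2\le144J^2\|w\|_q^2\sum_{k=1}^{k_0}4^{2k/q}\le144J^2k_0T^{2/q}\|w\|_q^2 .$$
Now (10) gives the second claim. □

### 4.3 The algorithm

**Algorithm 2.** Put $\eta=1/(T\sigma^p)$. For $i=1,\dots,T$:

1. Let $z=\eta\sum_{j<i}G_j$. Let $c_i$ maximize $\langle c,z\rangle-\frac12\|c\|_{\ell_p}^2$ over the unit ball of $\ell_p(\Lambda)$. Explicitly, $c_i=0$ if $z=0$, and otherwise
$$c_i(\psi)=\min(1,\|z\|_{\ell_q})\,\|z\|_{\ell_q}^{1-q}\,|z(\psi)|^{q-1}\operatorname{sgn}z(\psi).$$
2. Put $f_i=\sum_\psi c_i(\psi)\psi$ and $w_i=|f-f_i|^{p-1}\operatorname{sgn}(f-f_i)$.
3. Compute $G_i=G(w_i)$ with fresh randomness.

Return $\tilde f=A\bar f$, where $\bar f=T^{-1}\sum_if_i$.

Step 1 is online mirror descent. We use its standard regret bound [18, §§2.5–2.6], which rests on the $(p-1)$-strong convexity of $\frac12\|\cdot\|_{\ell_p}^2$. For any vectors $G_i$ and any $c$ with $\|c\|_{\ell_p}\le1$,
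$$\sum_{i=1}^T\langle G_i,c-c_i\rangle\le\frac1{2\eta}+\eta(q-1)\sum_{i=1}^T\|G_i\|_{\ell_q}^2.\tag{11}$$

*Proof of Theorem 3.* Consider first the idealized procedure. Since $\|f-f_i\|_p\le\|f-f_i\|_2\le2$, we have
$$\|w_i\|_q^q=\|f-f_i\|_p^p=\langle w_i,f-f_i\rangle\le4 .$$
Let $c=(\hat f(\psi))_{\psi\in\Lambda}$, so that $\|c-c_i\|_{\ell_p}\le2$. Let $\mathbb E_i$ denote expectation given the first $i-1$ steps. By Hölder's inequality and Lemmas 2 and 4,
$$\|w_i\|_q^q=\langle w_i,f-Pf\rangle+\langle\hat w_i,c-c_i\rangle\le3\sigma\|w_i\|_q+2\sigma^p+\mathbb E_i\langle G_i,c-c_i\rangle .$$
Define $W\ge0$ by $W^q=T^{-1}\sum_i\mathbb E\|w_i\|_q^q$. Averaging over $i$, and using (11), Lemma 4 and Jensen's inequality, we obtain
$$W^q\le3\sigma W+2\sigma^p+\frac1{2\eta T}+\eta T\sigma^2W^2\le3\sigma W+3\sigma^p+\sigma^{2-p}W^2 .$$
With $W=\sigma^{p-1}u$ this reads $u^q\le3u+3+u^2$. Thus $u\le1$ or $u^{q-2}\le7$. By convexity,
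$$\mathbb E\|f-\bar f\|_p^p\le W^q\le7^{q/(q-2)}\sigma^p\le C\sigma^p,\qquad e_p(\bar f)\le1 .$$
Markov's inequality and Lemma 2 now give $\|f-A\bar f\|_p\le C\sigma$ with probability at least $9/10$.

The algorithm invokes Lemma 3 at most $4JT$ times. By the choice of $\delta$, it agrees with the idealized procedure with probability at least $9/10$.

Each value of a layer of $w_i$ costs one entry of $f$. The random levels and positions do not depend on $f$, so they can all be drawn in advance. The expected number of entries is at most
$$T\sum_{k=1}^{k_0}4^{-k}\cdot4J\cdot Cdk^34^k\log\frac{\beta T}{\varepsilon\delta}\le Cd\,\varepsilon^{-1}(1+L)^C\log\beta .$$
If the levels drawn call for more than ten times this number, return $0$. This happens with probability at most $1/10$. The total failure probability is at most $3/10$, which proves parts 1 and 3.

Each $c_i$ is supported in the union of the supports of the earlier $G_j$. By Lemma 3, the work is therefore bounded by a fixed polynomial in $d,\beta,1/\varepsilon,J$ and $T$. Since $J,T\le C\varepsilon^{-2}$, part 2 follows. □

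For $p<1$, one may apply Theorem 3 with exponent $1$ and with $\varepsilon^{2/p-1}$ in place of $\varepsilon$. This reaches the error $O(\varepsilon^{1/p-1/2})$ in polynomial time, but with more terms and more entries than in Theorem 1.

## 5 Conclusion

The $\ell_p$ entropy of a data tensor controls both the length of its expansion and the amount of data needed to find that expansion. For balanced trees:

1. The accuracy of the Coifman–Gavish approximant is reached from $O\big(d\varepsilon^{-1}\log(2+d^{-1}\log(1/\varepsilon))\big)$ random entries, for every $0<p<2$ and however large the tensor is (§3.2).
2. On binary trees this order is optimal among nonadaptive methods, and among all methods that tolerate a perturbation of the size of the target error (§3.3).
3. For $1\le p<2$, the exponential dependence on $d$ can be removed from the running time as well (§4).

Two questions remain open. We do not know whether the exact optimal number of entries can be attained in polynomial time. For unperturbed data, Theorem 2 also leaves room for adaptive sampling to save a factor of at most $O(\log(2+d^{-1}\log(1/\varepsilon)))$.
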